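# Sharp Guarantees for One-Sided Support Testing of Huge Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-type models assume that a population of long binary vectors contains at most $m$ distinct vectors. We determine how many entries must be read to refute this assumption when it fails by a margin $\varepsilon$. This is one-sided support testing in the huge object model, whose adaptive and non-adaptive query complexities were left open by Adar, Fischer and Levi. We show that they are $\Theta(\varepsilon^{-1}m\log m)$ and $\Theta(\varepsilon^{-1}m\log m\log\varepsilon^{-1})$. For every fixed $\varepsilon<1/2$ we also find the leading constants. The two complexities are asymptotic to $m\log_4 m/\varepsilon$ and $m\log_4 m/\tau$, where $\tau\ln(e/(2\tau))=\varepsilon$. Finally, we determine the asymptotic trade-off between samples and queries. The sharp testers come from item-item collaborative filtering, where one random item stands in for a whole block of items.

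## 1 Introduction

Many learning methods start from the premise that the data fall into a small number of types. In recommendation, for example, an item is described by the ratings that all users would give it, and few such descriptions are assumed to occur. Checking this premise is costly because every rating has to be requested, and two items are known to differ only after some user has rated them differently.

Goldreich and Ron [2] formalized this kind of access as the *huge object model*. Adar, Fischer and Levi [3] studied the number of types in that model and listed four open problems. Two ask for the query complexity of one-sided testers, with and without adaptivity. A third asks how samples trade against queries. We settle the first two, and we settle the third for one-sided testers.

### 1.1 Model

There are $N$ users. The *type* of an item is its vector of ratings $x\in\{0,1\}^N$, and types are drawn i.i.d. from an unknown distribution $\mu$. A query reveals one user's rating of one drawn item.

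Let $\gamma(x,y)$ be the fraction of users on which $x$ and $y$ differ, and let $\gamma(x,A)=\min_{a\in A}\gamma(x,a)$. Define
$$\Delta_m(\mu)=\min_{1\le |A|\le m}\ \mathbb E_{x\sim\mu}\,\gamma(x,A).$$
This is the optimal $m$-median cost. It is also the earth mover's distance from $\mu$ to the distributions with at most $m$ types. We call $\mu$ *$\varepsilon$-far* if $\Delta_m(\mu)>\varepsilon$.

### 1.2 Performance measure

Throughout, a *tester* has one-sided error. It always accepts when $\mu$ has at most $m$ types, and it rejects with probability at least $2/3$ when $\mu$ is $\varepsilon$-far. It is *non-adaptive* if it chooses all its queries before seeing any answer.

We count the number $s$ of items and the number $q$ of queries, both in the worst case. Let $Q_{\rm ad}(m,\varepsilon)$ and $Q_{\rm na}(m,\varepsilon)$ be the least $q$ that suffices for every $N$, for adaptive and non-adaptive testers respectively.

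### 1.3 Main results

We address three questions. Formal statements appear in Section 5.

#### 1.3.1 Order of growth

The best previous bounds [3] are
$$\Omega\Big(\frac{m\log m}{\varepsilon}\Big)\le Q_{\rm ad}\le O\Big(\frac{m\log m}{\varepsilon}\min\{\log\tfrac1\varepsilon,\log m\}\Big),\tag{1}$$
$$\Omega\Big(\frac m\varepsilon\big(\log m+\log\tfrac1\varepsilon\big)\Big)\le Q_{\rm na}\le O\Big(\frac m\varepsilon\log m\,\log\tfrac1\varepsilon\Big).\tag{2}$$

**Our results:** Theorem 5.1 closes both gaps, with no assumption relating $m$ to $\varepsilon$. The lower bound in (1) is tight. So is the upper bound in (2), as conjectured in [3].

#### 1.3.2 Leading constants

For fixed $\varepsilon$ both complexities have order $m\log m$, so the value of adaptivity lies in the leading constant.

**Our results:** Theorems 5.2 and 5.3 show that for each fixed $\varepsilon\in(0,1/2)$, as $m\to\infty$,
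$$Q_{\rm ad}\sim\frac{m\log_4m}{\varepsilon},\qquad Q_{\rm na}\sim\frac{m\log_4 m}{\tau},\qquad\text{where }\ \tau\ln\frac{e}{2\tau}=\varepsilon,\quad 0<\tau<\varepsilon .$$
At $\varepsilon=0.1$, for instance, adaptivity saves a factor of about four.

#### 1.3.3 Items versus queries

One might hope to draw fewer items by reading more of each.

**Our results:** Every tester needs $(1-o(1))m/(2\varepsilon)$ items. A single adaptive tester attains both this bound and the optimal number of queries. Non-adaptive testers face a real trade-off, and Theorem 5.3 gives the whole curve.

**Remark 1.1.** The leading constants are proved for fixed $\varepsilon$. The uniform bounds of Theorem 5.1 do not follow from them and have separate proofs.

### 1.4 Related Work

Our starting point is the recommender of Bresler, Shah and Voloch [1], whose exploration phase has essentially the access described above. It builds a greedy net of items by comparing them on random users, and later lets one random item speak for its block. If a user likes a fraction $p$ of a block, the random item mispredicts an expected fraction $2p(1-p)$ of it. Their Partition Lemma bounds this error by the diameter of the block. We instead split the block after every user and charge the same error to the shrinkage of the block. We also borrow their use of failure probabilities that are summable over dyadic scales. That work concerns regret under a doubling assumption and does not consider testing.

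Adar and Fischer [4] gave a tester with $O(\varepsilon^{-2}m\log m)$ queries, which [3] improved to (1) and (2). Several of our ingredients come from [3]:

- nested query sets ordered by scale;
- separate treatment of distances below $1/m$;
- a hidden scale in non-adaptive lower bounds (see also [5]);
- codes that make the first queries to an item uninformative.

Opening a center with probability proportional to distance is Meyerson's rule [6]. Dividing effort among scales is Levin's work investment strategy (see [7]). Haussler, Kearns and Schapire [8] bound the error of a random consistent predictor by half the information gain, and our Leader Lemma is an exponential-moment version of that bound. The equation for $\tau$ and the associated equal-revenue distribution are familiar from pricing with a known mean [9].

When whole samples are visible and two-sided error is allowed, support testing takes $\Theta(m/(\varepsilon\log m))$ samples. This was shown in [12, 13], following [10, 11]. Those results use total variation distance and do not count queries.

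## 2 Structure in the Ratings

### 2.1 Need for a Certificate

A set of types *explains* a transcript if the revealed ratings of each item agree with some type in the set.

**Proposition 2.1.** *Almost surely, a tester does not reject on a transcript that is explained by at most $m$ types.*

*Proof.* Suppose it rejects on such a transcript with positive probability. Under the uniform distribution on the explaining types, the items match that transcript with positive probability, independently of the tester's coins. The tester would then sometimes reject a distribution with at most $m$ types. ∎

### 2.2 Blocks and Leaders

Draw items $x_1,\dots,x_n$ from $\mu$. Independently, draw uniform users $u_1,u_2,\dots$ with replacement.

**Definition 2.2.** The *block* of item $i$ at time $t\ge0$ is the set of indices $j$ such that $x_j$ and $x_i$ agree on $u_1,\dots,u_t$. Its smallest index is the *leader* $\ell_t(i)$. Item $i$ has a *mismatch* at time $t\ge1$ if $u_t$ rates items $i$ and $\ell_{t-1}(i)$ differently. Let $F_i$ be the total number of mismatches of item $i$.

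These notions refer to all ratings, whether queried or not. The mismatches of item $i$ depend only on the users and on $x_1,\dots,x_i$.

**Lemma 2.3 (Leader Lemma).** *Let $\lambda\in(0,1]$ and $\theta=\ln(3-2^{1-\lambda})$. For every $\mu$,*
$$\frac1n\sum_{i=1}^n\mathbb E\,e^{\theta F_i}\le n^\lambda .$$

Since $\theta/\lambda\to\ln4$ as $\lambda\to0$, few items have many more than $\log_4n$ mismatches. This is where the base $4$ comes from.

## 3 Leader testing algorithm

The algorithm gives each item a radius, with smaller radii first. It reads each item long enough that an item farther than its radius from all earlier leaders will probably become a leader itself. The inputs $\sigma\in(0,\varepsilon)$ and $\eta\in(0,1/2)$ are constants.

**LEADER-TEST**$(m,\varepsilon,\sigma,\eta)$

1. **Parameters:** $K=\log_4m$, $K'=(1+\eta)K$, $w=\lceil\sqrt K\rceil$, $\Lambda=(1+\eta)m/(\varepsilon-\sigma)$, $n=\lceil\Lambda(1/2-\sigma)\rceil$, and radii $r_i=\sigma+i/\Lambda$.
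2. For $i=1,\dots,n$, query item $i$ on $u_1,\dots,u_{T_i}$. All depths $T_i$ are set by one of two rules.
   - **Non-adaptive rule:** $T_i=\lceil K'/((1-\eta)r_i)\rceil$.
   - **Adaptive rule:** read consecutive windows of $w$ users, and let $f_j$ be the number of mismatches in window $j$. Continue after window $j$ if and only if $f_j\ge(1-\eta)r_iw$ and $f_1+\dots+f_j\le K'$.
3. Call item $i$ a *founder* if $\ell_{T_i}(i)=i$. Reject if and only if there are more than $m$ founders.

Both rules have the following property:

> **(M)** If $j<i$, the two items agree on $u_1,\dots,u_{t-1}$, and $T_i\ge t$, then $T_j\ge t$.

Indeed, the two items have the same mismatches before time $t$, and $r_j<r_i$. By (M) and induction on $t$, the queried ratings determine $\ell_t(i)$ for all $t\le T_i$, so the algorithm can be carried out. A founder differs from every earlier item, so the error is one-sided.

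## 4 Testing at all scales

When $\varepsilon$ may be arbitrarily small relative to $m$, we use windows of doubling length. Put $k=\lceil\log_2m\rceil$ and $\varepsilon'=\max\{\varepsilon/2,2^{-k}\}$.

**NET-TEST**$(m,\varepsilon)$

1. Let $n=1+\lceil280m/\varepsilon\rceil$. Draw a pool $P$ of $\lceil(8/\varepsilon')\ln(100n^2)\rceil$ independent uniform users.
2. Set $A=\{x_1\}$. Query every item that enters $A$ on all of $P$.
3. For $i=2,\dots,n$, add $x_i$ to $A$ if NOVEL$(x_i,A)$ returns TRUE. Reject as soon as $|A|=m+1$.
4. Accept.

Any two members of $A$ will have a known *separating user*, who was queried on both and rated them differently. The subroutine keeps reading an item with a probability that reflects how quickly it is eliminating candidates.

**NOVEL**$(x,A)$

1. Set $V=A$ and draw $R$ uniformly from $[0,1]$.
2. For $j=0,\dots,k$:
   - Query $x$ on $2^j$ independent uniform members of $P$, and delete from $V$ every item that disagrees with $x$ on one of them.
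   - If $V$ is empty, return TRUE.
   - Let $e^{-h_j}$ be the fraction of $V$ that survived this round. If $R>(1+h_j)2^{-j}$, return FALSE.
3. While $|V|>1$, pick two members, query $x$ on their separating user, and delete the one that disagrees with $x$.
4. Query $x$ and the remaining member on $2^k$ fresh uniform users. Return TRUE if and only if they disagree on one.

## 5 Main Results

### 5.1 Query and sample bounds

The first theorem answers the two questions of [3] on one-sided query complexity.

**Theorem 5.1 (Order of Growth).** *There is $\varepsilon_0>0$ such that, uniformly over $m\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$Q_{\rm ad}=\Theta\Big(\frac{m\log m}\varepsilon\Big),\qquad Q_{\rm na}=\Theta\Big(\frac{m\log m\,\log(1/\varepsilon)}\varepsilon\Big).$$
*The adaptive bound is attained with $O(m/\varepsilon)$ items.*

In the next two theorems, $\varepsilon\in(0,1/2)$ is fixed and $m\to\infty$.

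**Theorem 5.2 (Adaptive Testers).** *There are testers with*
$$s=(1+o(1))\frac m{2\varepsilon},\qquad q=(1+o(1))\frac{m\log_4m}{\varepsilon}.$$
*Neither leading constant can be lowered, however large the other budget is.*

The function $y\ln(e/(2y))$ increases from $0$ to $1/2$ on $(0,1/2]$. Let $\tau$ be the point at which it equals $\varepsilon$. For $0<\sigma\le\tau$ put
$$\bar s(\sigma)=\frac{1/2-\sigma}{\varepsilon-\sigma},\qquad \bar q(\sigma)=\frac{\ln(1/(2\sigma))}{\varepsilon-\sigma}.$$

**Theorem 5.3 (Non-Adaptive Testers).** *We have $Q_{\rm na}=(1+o(1))\,m\log_4m/\tau$. Moreover, for each $\sigma\in(0,\tau]$:*

*(i) there are non-adaptive testers with $s=(\bar s(\sigma)+o(1))m$ and $q=(\bar q(\sigma)+o(1))m\log_4m$;*

*(ii) all non-adaptive testers with $s\le(\bar s(\sigma)+o(1))m$ have $q\ge(\bar q(\sigma)-o(1))m\log_4m$.*

As $\sigma\to0$ we have $\bar s\to1/(2\varepsilon)$ and $\bar q\to\infty$. A non-adaptive tester with the asymptotically least number of items therefore needs $\omega(m\log m)$ queries.

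### 5.2 Comparison of the two testers

The constants have an informal explanation. In the hardest case, an item at distance $y$ from its neighbors needs about $\log_4m/y$ ratings to be separated from them. A non-adaptive tester must choose a depth without knowing $y$. If $\mathbb P(y\ge z)=\tau/z$ on $[\tau,1/2]$, then no depth yields more than $\tau/\log_4m$ new types per query. This distribution has mean $\tau\ln(e/(2\tau))=\varepsilon$.

The adaptive tester keeps reading only while mismatches keep arriving. All radii then draw on one supply of about $\log_4m$ mismatches, and the yield rises to $\varepsilon/\log_4m$.

## 6 Discussion

Comparing each item with one representative of its block gives asymptotically optimal one-sided testers, with no assumption on the geometry of the items. We have not determined the leading constants when $\varepsilon$ decays quickly with $m$, nor the number of rounds of adaptivity needed to attain $Q_{\rm ad}$. The remaining question of [3] concerns two-sided error and is outside the scope of this paper.

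## A Correctness of the Testers

In Sections A.2 and A.3, the constants $\varepsilon,\sigma,\eta$ are fixed, so $n=O(m)$. All estimates are uniform in $\mu$ and $N$.

### A.1 Proof of the Leader Lemma

Condition on the users and on the $n$ items as an unordered collection, so that their order is uniformly random. Choose an item $z$ uniformly from the collection, independently of the order. Its blocks $B_0\supseteq B_1\supseteq\cdots$, viewed as subsets of the collection, depend on $z$ but not on the order. Put $p_t=|B_t|/|B_{t-1}|$, and let $F$ count the mismatches of $z$. We will show:

- **(A)** $\mathbb E[e^{\theta F}\mid z]=\prod_t\big(1+(e^\theta-1)(1-p_t)\big)$.
- **(B)** $\mathbb E\big[p_t^\lambda\big(1+(e^\theta-1)(1-p_t)\big)\mid B_0,\dots,B_{t-1}\big]\le1$.

Blocks split only finitely often, and $\prod_tp_t\ge1/n$. Hence (A) and (B) give
$$\mathbb E e^{\theta F}\le n^\lambda\,\mathbb E\prod_tp_t^\lambda\big(1+(e^\theta-1)(1-p_t)\big)\le n^\lambda .$$

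*Proof of (A):* A mismatch occurs at time $t$ exactly when the first item of $B_{t-1}$ lies outside $B_t$. Given $z$, this event has probability $1-p_t$ and depends only on the relative order within $B_{t-1}$. Permuting the items of $B_{t-1}$ among their positions does not affect earlier mismatches. The events are therefore independent.

*Proof of (B):* Given the earlier blocks, $z$ is uniform in $B_{t-1}$. Suppose $u_t$ splits this block into fractions $p$ and $\bar p=1-p$. The expectation in (B) is at most
$$p^{1+\lambda}+\bar p^{1+\lambda}+2p\bar p\,(e^\theta-1).$$
Expand $1-(1-y)^\lambda=\sum_{j\ge1}c_jy^j$, where every $c_j\ge0$. By convexity, $p^{j-1}+\bar p^{j-1}\ge4\cdot2^{-j}$. Therefore
$$1-p^{1+\lambda}-\bar p^{1+\lambda}=p\bar p\sum_jc_j(\bar p^{j-1}+p^{j-1})\ge4p\bar p(1-2^{-\lambda})=2p\bar p(e^\theta-1).\qquad∎$$

### A.2 Sufficiently Many Founders

Let $A_i$ be the set of types of the founders among the first $i$ items. Item $1$ is always a founder. Call item $i\ge2$ *distant* if $\gamma(x_i,A_{i-1})>r_i$. Call it *missed* if it is distant but is not a founder.

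**Lemma A.1.** *Under either rule, the expected number of missed items is $o(m)$.*

*Proof.* Choose $\lambda$ so small that $(1+\eta)\theta>\lambda\ln4$. By Lemma 2.3, the expected number of items with $F_i>K'$ is at most $n^{1+\lambda}e^{-\theta K'}=o(m)$. It remains to show that $\mathbb P(i\text{ is missed},\,F_i\le K')=o(1)$, uniformly in $i$.

Condition on all the items. If $\gamma(x_i,x_{\ell_{t-1}(i)})>r_i$, let $Z_t$ indicate a mismatch of $i$ at time $t$. Otherwise let $Z_t=1$. The leader $\ell_{t-1}(i)$ is determined by $u_1,\dots,u_{t-1}$, so
$$\mathbb E[Z_t\mid u_1,\dots,u_{t-1}]\ge r_i .$$

Suppose $i$ is missed, and let $t\le T_i$. The index $j=\ell_t(i)$ is smaller than $i$. It satisfies $\ell_t(j)=j$, and $T_j\ge t$ by (M). A leader remains a leader, so $j$ is a founder, and hence $\gamma(x_i,x_j)>r_i$. Thus $Z_1,\dots,Z_{T_i}$ are the actual mismatch indicators.

Suppose also that $F_i\le K'$. Under the non-adaptive rule we then have $\sum_{t\le T_i}Z_t\le K'\le(1-\eta)r_iT_i$. By Theorem D.1, this has probability at most $e^{-\eta^2K'/2}$.

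Under the adaptive rule, every window after which reading continues contains at least $(1-\eta)\sigma w$ mismatches. So always
$$T_i\le w+\frac{K'}{(1-\eta)\sigma}=O(K).\tag{3}$$
Since $F_i\le K'$, reading stopped because one of the first $O(\sqrt K)$ windows had $\sum Z_t<(1-\eta)r_iw$. This has probability at most $O(\sqrt K)\,e^{-\eta^2\sigma w/2}=o(1)$. ∎

**Lemma A.2.** *If $\mu$ is $\varepsilon$-far, then under either rule there are more than $m$ founders with probability $1-o(1)$.*

*Proof.* Let $g_i=\mu\{x:\gamma(x,A_{i-1})>r_i\}$. We will show:

- **(A)** If $|A_n|\le m$, then $\sum_{i=2}^ng_i\ge(1+\eta)m-O(1)$.
- **(B)** With probability $1-o(1)$, we have $|A_n|\ge\sum_{i=2}^ng_i-\eta m/2$.

For large $m$, these two statements prove the lemma.

*Proof of (A):* Every type is within $1/2$ of the all-zero vector or the all-one vector. Add these two centers to $A_n$. Then return to at most $m$ centers by deleting at most two whose nearest-center cells have the least mass. The deletion raises the cost by at most $2/m$. Hence
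$$\mathbb E_x\min\{\gamma(x,A_n),1/2\}\ge\varepsilon-2/m .$$
The function $G(y)=\mu\{x:\gamma(x,A_n)>y\}$ is non-increasing, and $g_i\ge G(r_i)$. Therefore
$$\sum_{i=2}^ng_i\ge\Lambda\int_\sigma^{1/2}G(y)\,dy-2\ge\Lambda\Big(\varepsilon-\sigma-\frac2m\Big)-2=(1+\eta)m-O(1).$$

*Proof of (B):* Given the users and $x_1,\dots,x_{i-1}$, item $i$ is distant with probability $g_i$. So the number of distant items minus $\sum_ig_i$ is a sum of martingale differences, with variance at most $n$. By Chebyshev's inequality it is at least $-\eta m/4$ with probability $1-o(1)$. By Lemma A.1 and Markov's inequality, at most $\eta m/4$ items are missed with probability $1-o(1)$. All other distant items are founders. ∎

### A.3 Number of Queries

**Lemma A.3.** *The non-adaptive rule makes at most $(1+o(1))\frac{\Lambda K'}{1-\eta}\ln\frac1{2\sigma}$ queries. With probability $1-o(1)$, the adaptive rule makes at most $(1+o(1))\frac{\Lambda K'}{1-\eta}$ queries.*

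*Proof.* The first claim follows from $\sum_i1/r_i\le\Lambda\ln(r_n/\sigma)$ and $r_n\le1/2+1/\Lambda$.

For the second, fix the users and $x_1,\dots,x_n$. For a type $x$, let $T_i(x)$ be the depth to which $x$ would be read in place of item $i$. Let $t_1<t_2<\cdots$ be the mismatch times that $x$ would have as item $n+1$.

In position $i$, the type $x$ has the same leader as in position $n+1$ for as long as that leader's index is below $i$. After that it leads itself. Its mismatch times in position $i$ are therefore an initial segment of $t_1,t_2,\dots$.

Let $f_j^*$ count how many of the first $\lfloor K'\rfloor$ of these times lie in window $j$. If $x$ in position $i$ continues after window $j$, then $r_i\le f_j^*/((1-\eta)w)$. At most $\Lambda f_j^*/((1-\eta)w)$ indices $i$ satisfy this. Hence, for every $x$,
$$\sum_{i=1}^nT_i(x)\le nw+\sum_jw\cdot\frac{\Lambda f_j^*}{(1-\eta)w}\le nw+\frac{\Lambda K'}{1-\eta}.$$

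Integrating over $x\sim\mu$ gives the same bound on $\sum_i\mathbb E[T_i\mid\text{users},x_1,\dots,x_{i-1}]$. By (3), the total $\sum_iT_i$ differs from this sum by martingale differences of total variance $O(mK^2)$. Chebyshev's inequality and $nw=o(mK)$ finish the proof. ∎

### A.4 Guarantees for NOVEL

Say that the pool is *accurate* for a pair $x,y$ if $\gamma(x,y)<\varepsilon'$, or if the pair differs on at least a fraction $\gamma(x,y)/2$ of $P$.

**Lemma A.4.** *Fix $P$, $x$ and $A$ with $1\le|A|\le m$, and let $\delta=\gamma(x,A)$.*

*(i) NOVEL makes $O(\log m)$ queries in expectation.*

*(ii) If it returns TRUE, it has found a separating user for $x$ and each member of $A$.*

*(iii) If the pool is accurate for $x$ and each member of $A$, it returns TRUE with probability at least $(\delta-\varepsilon/2)/14$.*

*Proof.* Draw the users of all rounds in advance. This defines $h_j$, independently of $R$, for every round that leaves $V$ nonempty. These values satisfy $\sum_jh_j\le\ln m$.

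Given these users, the procedure continues after round $j$ with probability at most $(1+h_j)2^{-j}$. The next round costs $2^{j+1}$ queries, and steps 3 and 4 together cost at most $3\cdot2^k$. The expected total is thus at most $1+3(k+1+\ln m)$, which proves (i). Claim (ii) holds because every member of $A$ was eliminated by an observed disagreement.

For (iii), assume $\delta>\varepsilon/2$. If step 4 is reached, it returns TRUE with probability at least
$$1-e^{-\delta2^k}\ge0.6\min\{1,\delta2^k\}.$$
Suppose first that $\delta\le2^{-k}$. Step 2 cannot return FALSE when $R\le2^{-k}$, so the probability of TRUE is at least $0.6\delta$.

Otherwise $\delta\ge\varepsilon'$. Put $z_j=\delta2^j$. By accuracy, the fraction of $V$ surviving round $j$ has conditional mean at most $e^{-z_j/2}$. When $R\le\delta/8$, returning FALSE in round $j$ requires $h_j<z_j/8-1$. This is impossible if $z_j\le8$. For larger $z_j$, Markov's inequality bounds its probability by $e^{-1-3z_j/8}$. The $z_j$ double, so these bounds sum to at most $e^{-4}+e^{-7}+e^{-13}+\dots<0.02$. The probability of TRUE is therefore at least $(\delta/8)(0.98)(0.6)\ge\delta/14$. ∎

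## B Hard Distributions

Fix $\eta\in(0,1/2)$ and put
$$d=\lfloor(1-\eta)\log_2m\rfloor,\qquad D=\lceil(\log_2m)^2\rceil,\qquad M=\lceil m^{1-\eta/2}\rceil .$$

**Lemma B.1.** *For all $m$ above a threshold depending only on $\eta$:*

*(i) Some multiset $\mathcal C$ of $M$ points of $\{0,1\}^D$ has at least a fraction $(1-\eta)2^{-j}$ of its points in every subcube of codimension $j\le d$.*

*(ii) For any $m$ points $z\in[0,1]^D$ and uniform $y\in\{0,1\}^D$, we have $\mathbb E\min_z\|y-z\|_1/D\ge(1-\eta)/2$.*

*Proof.* For (i), draw $M$ independent uniform points. A given subcube fails with probability at most $\exp(-\eta^2m^{\eta/2}/2)$. There are at most $(2D+1)^d=e^{O(\log m\log\log m)}$ subcubes, so a union bound applies.

For (ii), each $\|y-z\|_1/D$ has mean $1/2$ and is sub-Gaussian with variance proxy $1/(4D)$. The expected minimum is therefore at least $1/2-\sqrt{\ln m/(2D)}$. ∎

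### B.1 Adaptive Testers

**Lemma B.2.** *Let $\alpha=2\varepsilon/(1-\eta)^2$, and suppose $\alpha\le1-\eta$. For large $m$, every tester has $s>(1-\eta)m/\alpha$ and $q>(1-\eta)^2md/\alpha$.*

*Proof.* Take $N=D$. With probability $\alpha$ an item is *wild*, and its type is uniform on $\{0,1\}^D$. Otherwise its type is uniform on $\mathcal C$. By Lemma B.1(ii), $\Delta_m\ge\alpha(1-\eta)/2>\varepsilon$.

Fix the tester's coins. An item becomes *deep* when it has been queried on $d$ distinct users. The transcript is explained by $\mathcal C$ together with the types of the deep wild items. By Proposition 2.1, rejection requires more than $m-M$ deep wild items.

For the analysis, reveal whether an item is wild at the moment it becomes deep. The history up to that moment is an intersection of events that each concern one item, so the items remain conditionally independent. By Lemma B.1(i), the item is wild with conditional probability at most
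$$\frac{\alpha2^{-d}}{\alpha2^{-d}+(1-\alpha)(1-\eta)2^{-d}}\le\frac\alpha{1-\eta}.$$
The number of deep wild items is thus stochastically dominated by $\mathrm{Bin}(\lfloor q/d\rfloor,\alpha/(1-\eta))$. It is also dominated by $\mathrm{Bin}(s,\alpha)$. If either claimed inequality fails, one of these binomials has mean at most $(1-\eta)m$. Since $M=o(m)$, the rejection probability is then $o(1)$. ∎

### B.2 Non-Adaptive Testers

Let $\rho$ be a random variable taking $H$ values in $[0,1/2]$, called *levels*. Give each user $u$ independent uniform labels $j_u\in\{1,\dots,D\}$ and $v_u\in(0,1)$. The user is *active* at level $\rho$ if $v_u\le2\rho$.

Given the labels, generate an item as follows. Draw a level $\rho$ and an independent uniform $y\in\{0,1\}^D$. Each active user $u$ gives the rating $y_{j_u}$, and every other user gives $0$. In this section, an item is *deep* if it is queried on at least $d$ distinct users who are active at its level.

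**Lemma B.3.** *Suppose $m$ is as in Lemma B.1, $(1-\eta)^2\,\mathbb E\rho>\varepsilon$, and $N$ is large enough. Then every tester produces more than $m-HM$ deep items with probability at least $0.66$, taken over labels, items and coins.*

*Proof.* For large $N$, the following holds with probability at least $0.99$: for each level $\rho$ and each $j$, at least $(1-\eta)2\rho N/D$ active users have $j_u=j$.

Assume this event, and fix a positive level. For a center $a$, let $z_j$ be the mean of $a$ over the active users with $j_u=j$. An item at this level is at distance at least $(1-\eta)2\rho\|y-z\|_1/D$ from $a$. Lemma B.1(ii) gives $\Delta_m\ge(1-\eta)^2\,\mathbb E\rho>\varepsilon$. The tester therefore rejects with overall probability at least $0.99\cdot\frac23$.

An item that is not deep reveals fewer than $d$ coordinates of its vector $y$. It is explained by using some point of $\mathcal C$ in place of $y$, at the same level. So $HM$ types explain all such items, and Proposition 2.1 completes the proof. ∎

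Now fix the coins of a non-adaptive tester. It queries item $i$ on a fixed set of $n_i$ users, where $\sum_in_i\le q$. Given the item's level $\rho_i$, the number of these users who are active has law $\mathrm{Bin}(n_i,2\rho_i)$. The next two lemmas use this fact.

**Lemma B.4.** *Fix $\varepsilon<1/2$, $a\ge0$ and $b>0$ with $\int_0^{1/2}\min\{1,a+b/y\}\,dy=\varepsilon$. Every sequence of non-adaptive testers satisfies*
$$\liminf_{m\to\infty}\Big(a\,\frac sm+b\,\frac q{m\log_4m}\Big)\ge1 .$$

*Proof.* Suppose not. Then there are $\kappa>0$ and $b'>b$ such that, along a subsequence,
$$as+b'q/\log_4m\le(1-3\kappa)m .$$
In particular $q=O(m\log m)$.

The distribution on $(0,1/2]$ with tail function $\min\{1,a+b'/y\}$ has mean greater than $\varepsilon$. Round it down to a sufficiently fine finite grid. This gives $\rho$ with $\mathbb E\rho>\varepsilon$ and $\mathbb P(\rho\ge y)\le a+b'/y$ for all $y>0$. Choose $\eta$ so small that Lemma B.3 applies and $(1-3\kappa)/(1-\eta)^2<1-2\kappa$.

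Call item $i$ *long* if $2\rho_in_i>(1-\eta)d$. Given the coins, these events are independent. For large $m$, their expected number is at most
$$as+\frac{2b'q}{(1-\eta)d}\le(1-2\kappa)m .$$
So with probability $1-o(1)$, at most $(1-\kappa)m$ items are long.

At most $q/d=O(m)$ items have $n_i\ge d$. By Theorem D.1, each of these is deep but not long with probability at most $e^{-\eta^2d/2}=o(1)$. By Markov's inequality, the total number of deep items is at most $(1-\kappa/2)m$ with probability $1-o(1)$. Since $HM=o(m)$, this contradicts Lemma B.3. ∎

**Lemma B.5.** *Let $\eta=1/10$, $\varepsilon\le1/4$ and $J=\lfloor\log_2(1/(2\varepsilon))\rfloor$. For all $m$ above an absolute constant, $Q_{\rm na}\ge mdJ/(80\varepsilon)$.*

*Proof.* For $j=1,\dots,J$, consider the instance in which $\rho=2^{-j}$ with probability $2^{j+1}\varepsilon$, and $\rho=0$ otherwise. Here $\mathbb E\rho=2\varepsilon$ and $H\le2$. For large $m$ we have $m-2M\ge m/2$. By Lemma B.3, the expected number of deep items is at least $0.33m$ in each of these instances.

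For $d\ge2$, the second factorial moment gives $\mathbb P(\mathrm{Bin}(n,p)\ge d)\le2(np/d)^2$. Fix the coins, ignore unqueried items, and put $z_{ij}=3n_i2^{-j}/d$. In instance $j$, item $i$ is deep with probability at most
$$2^{j+1}\varepsilon\min\{1,z_{ij}^2\}=\frac{6\varepsilon n_i}d\min\{z_{ij}^{-1},z_{ij}\}.$$
The $z_{ij}$ halve as $j$ increases, so the minima sum over $j$ to at most $4$. Summing over $i$ and $j$ and averaging over the coins gives $0.33mJ\le24\varepsilon q/d$. ∎

## C Proof of Main Results

**Proof of Theorem 5.1.** The adaptive lower bound and the non-adaptive upper bound are those in (1) and (2). The non-adaptive lower bound is Lemma B.5 for large $m$, and follows from (2) for bounded $m$. It remains to analyze NET-TEST, which is one-sided by Lemma A.4(ii).

Its expected number of queries is at most $(m+1)|P|+O(n\log m)$. The first term is $O(m\min\{m,1/\varepsilon\}\log(m/\varepsilon))$. This is $O(\varepsilon^{-1}m\log m)$ when $\varepsilon\ge1/m$. The same holds when $\varepsilon<1/m$, because $\ln(m/\varepsilon)\le2\ln m+1/(m\varepsilon)$.

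Suppose $\mu$ is $\varepsilon$-far. Call step $i$ *flawed* if the pool is inaccurate for $x_i$ and some earlier item. Each pair fails with probability at most $e^{-\varepsilon'|P|/8}$, so a flawed step occurs with probability at most $0.01$.

Condition on the pool and on the past, with $|A|\le m$. By Lemma A.4(iii), the next step returns TRUE or is flawed with probability at least
$$\frac{\mathbb E_x\gamma(x,A)-\varepsilon/2}{14}\ge\frac{\varepsilon}{28}.$$
Count these steps, together with all steps that remain after rejection. The count stochastically dominates a binomial with mean at least $10m$, so it reaches $m$ with probability at least $0.99$. If it does and no step is flawed, the tester has rejected.

Finally, stop and accept if the number of queries would exceed ten times the bound on its expectation. The rejection probability remains at least $0.88$. ∎

**Proof of Theorem 5.2.** Run LEADER-TEST with the adaptive rule. Stop and accept if the number of queries would exceed $(1+\eta)\Lambda K'/(1-\eta)$. By Lemmas A.2 and A.3, this is a tester for large $m$, and
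$$s\le(1+\eta)\frac{1/2-\sigma}{\varepsilon-\sigma}\,m+1,\qquad q\le\frac{(1+\eta)^3}{1-\eta}\cdot\frac{m\log_4m}{\varepsilon-\sigma}.$$
Letting $\eta$ and $\sigma$ tend to zero sufficiently slowly with $m$ gives the upper bounds. The lower bounds follow from Lemma B.2 as $\eta\to0$, since $d\sim2(1-\eta)\log_4m$. ∎

**Proof of Theorem 5.3.** Part (i) follows from Lemmas A.2 and A.3 for the non-adaptive rule, with $\eta$ tending to zero sufficiently slowly.

For (ii), let $b\in[0,\sigma]$ and $a=1-b/\sigma$. Then
$$\int_0^{1/2}\min\{1,a+b/y\}\,dy=\sigma+a\Big(\frac12-\sigma\Big)+b\ln\frac1{2\sigma}.$$
At $b=0$ this equals $1/2>\varepsilon$. At $b=\sigma$ it equals $\sigma\ln(e/(2\sigma))\le\varepsilon$. So it equals $\varepsilon$ for some $b\in(0,\sigma]$, and for that choice
$$a\,\bar s(\sigma)+b\,\bar q(\sigma)=1 .$$
Lemma B.4 now gives (ii).

When $\sigma=\tau$, we have $a=0$, $b=\tau$ and $\bar q(\tau)=1/\tau$. Lemma B.4 then bounds $q$ with no condition on $s$. Together with (i), this gives $Q_{\rm na}\sim m\log_4m/\tau$. ∎

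## D Chernoff Bounds

**Theorem D.1.** *Let $0<\eta<1$.*

*(i) Suppose $Z_1,\dots,Z_w\in\{0,1\}$ each have conditional mean at least $r$ given the past. Then $\mathbb P\big(\sum_tZ_t\le(1-\eta)rw\big)\le e^{-\eta^2rw/2}$.*

*(ii) If $X$ is binomial with mean at most $(1-\eta)d$, then $\mathbb P(X\ge d)\le e^{-\eta^2d/2}$.*

*Proof.* Apply Markov's inequality in both cases. For (i), use $\mathbb Ee^{-\eta\sum_tZ_t}\le e^{-rw(\eta-\eta^2/2)}$. For (ii), use $\mathbb E(1-\eta)^{-X}\le e^{\eta d}$ and $\eta+\ln(1-\eta)\le-\eta^2/2$. ∎
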